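# Dimension-Free Robustness for Contextual Dueling Bandits under an Unknown Number of Label-Blind Flips

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear contextual dueling bandits, an adversary who watches the learner and flips $C$ preference labels can force regret $\Omega(d\sqrt T+dC)$. A learner who underestimates $C$ can even be driven to linear regret. Both obstacles are usually attributed to the adversary's knowledge of the selected actions. We show that on convex action sets, such as lotteries over responses, they come from its knowledge of the realized label.

Suppose the adversary knows the reward, chooses the contexts and sees the selected pair, but commits to each flip before the label is drawn. We give an algorithm that knows nothing about $C$ and has regret $\tilde O(d\sqrt T+C+d^{3/2}\sqrt C)$. This equals the minimax rate $\tilde\Theta(d\sqrt T+C)$ for all $C\le T/d$, and for every $C$ once $T\ge d^4$. The theorem holds for nonlinear reward classes of bounded eluder dimension, and it also tolerates a known budget of label-dependent flips. Both obstacles return if either convexity or blindness to the label is dropped. The algorithm is not computationally efficient, so we also give a simple one with regret $\tilde O(d\sqrt T+dC)$ for unknown $C$.

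## 1 Introduction

Systems trained on pairwise preferences can be attacked by inverting some of the labels. Di, He and Gu (2025) modeled this threat as a contextual dueling bandit in which an adversary observes the selected pair and its label, and then decides whether to flip. For linear rewards in dimension $d$, their algorithm RCDB has regret $\tilde O(d\sqrt T+dC)$ under $C$ flips, and they proved a matching lower bound.

This guarantee has two serious drawbacks. First, every flip costs $d$, so the bound is vacuous once a $1/d$ fraction of the labels is flipped. Second, the learner must be told a bound on $C$. It pays for that bound even when nobody attacks, and it has no guarantee when the bound is exceeded. The same drawbacks appear throughout the literature on *strong* adversaries, where they are regarded as the price of letting the adversary see the actions.

Label flipping has more structure than additive corruption, however. A flip chosen without seeing the label multiplies the mean of the $\pm1$ label by $-1$, so it can never enlarge a signal. Consider two actions whose rewards differ by $\varepsilon$. An adversary who sees the labels can reverse the apparent preference by flipping an $O(\varepsilon)$ fraction of them. An adversary who sees only the pair must flip half. On a convex action set the learner controls $\varepsilon$, so it can run checks that are cheap to perform and expensive to defeat. We show that this removes both drawbacks. Our contributions are as follows.

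- We propose Audited Contextual Dueling Bandits (ACDB). Against any number $C$ of pair-aware, label-blind flips, its regret is $\tilde O(d\sqrt T+C+d^{3/2}\sqrt C)\le\tilde O(d\sqrt T+C+d^3)$. It does not know $C$. In particular, flipping an $\eta$ fraction of the labels costs $\tilde O(\eta)$ per round for large $T$, rather than $d\eta$.
- The guarantee extends to general reward classes in terms of their eluder dimension and metric entropy. Di et al. (2025) posed robustness for nonlinear rewards as an open direction. Our theorem also allows up to $\bar S$ label-dependent flips, so on convex sets it contains their model as a special case.
- We prove lower bounds showing that the leading terms are optimal and that a cross term is unavoidable for general classes. They also show that convexity and label-blindness are each necessary.
- For linear rewards we give a simple deterministic algorithm, Shrunken Contextual Dueling Bandits (SCDB). It attains the rate of RCDB against blind flips without knowing $C$.

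**Table 1.** Linear contextual dueling bandits with $C$ flips and a fixed link.

| Result | Adversary sees | Action sets | Needs $C$ | Regret |
|---|---|---|---|---|
| RCDB (Di et al., 2025) | pair and label | arbitrary | yes | $\tilde O(d\sqrt T+dC)$ |
| Theorem 5.7(a) | pair and label | convex | necessarily | $\Omega(\min\{T,dC\})$ |
| Theorem 5.7(b) | pair | finite | necessarily | $\Omega(\min\{T,dC\})$ |
| **SCDB** (Theorem 6.1) | pair | convex | **no** | $\tilde O(d\sqrt T+dC)$ |
| **ACDB** (Corollary 5.4) | pair | convex | **no** | $\tilde O(d\sqrt T+C+d^{3/2}\sqrt C)$ |
| Theorem 5.6(a) | pair | convex | even if known | $\Omega(d\sqrt T+C)$ |

**Notation.** We write $x_+=\max\{x,0\}$ and $[x]_1=\min\{x,1\}$. The relation $\lesssim$ hides absolute constants, and $\tilde O$ hides logarithmic factors. For a compact set $A$ and a linear functional $f$, the range of $f$ on $A$ is $\|f\|_A=\max_{z\in A-A}f(z)$. The standard basis vectors are $\mathbf e_i$.

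## 2 Related Work

**Bandits with Corruption.** The corruption model is due to Lykouris et al. (2018). Against weak adversaries, who act before seeing the action, one can adapt to an unknown budget (Wei et al., 2022). The optimal cost per unit of weak corruption in linear bandits is $\sqrt d$ (Liu et al., 2024). Against strong adversaries the cost is $d$, and the known-budget rate cannot be attained adaptively (Bogunovic et al., 2021; He et al., 2022). Known-budget bounds have been extended to nonlinear classes (Ye et al., 2023), generalized linear models (Kim et al., 2026) and adversarial rewards (Di and Gu, 2026). An additive corruption shifts the mean whether or not the adversary sees the noise, so the distinction studied here does not arise in these works.

**Contextual Dueling Bandits.** The linear model was studied by Saha (2021), Bengs et al. (2022) and Li et al. (2024). For general reward classes without corruption, see Sekhari et al. (2023), Zhang et al. (2026) and Ben Yahmed et al. (2026). Comparing nearby points of a convex set goes back to Yue and Joachims (2009).

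**Dueling Bandits with Adversarial Feedback.** Agarwal et al. (2021) and Saha and Gaillard (2022) treat finitely many arms and an adversary who does not see the selected pair. Cheng et al. (2024) consider continuous actions with corrupted utilities. The closest work is Di et al. (2025). Oh (2026) extends it to delays and post-serving contexts, retaining the $dC$ term and the known budget. To our knowledge, no earlier result gives a dimension-free cost per flip when the adversary sees the pair.

**Related Techniques.** Our forecaster balances bets, as in defensive forecasting (Vovk et al., 2005). Paes Leme et al. (2022) used related density updates to obtain a dimension-free corruption cost in noiseless contextual search. Lemma 4.1 is a relative-error version of the stability of approximately convex functions (Hyers and Ulam, 1952; Cholewa, 1984), and we use it as a linearity test (Blum et al., 1993). SCDB uses the method of Lepski (1990).

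## 3 Preliminaries

Each context $x$ comes with an action set $\mathcal A(x)\subset\mathbb R^K$. The learner knows a reward class $\mathcal F$, a link function $\sigma$ and the horizon $T\ge3$. Put $\mu=2\sigma-1$.

**Assumption 3.1.** Every $\mathcal A(x)$ is nonempty, compact and convex. For all $f\in\mathcal F$ and all $x$, the map $f(x,\cdot)$ is linear and $\|f(x,\cdot)\|_{\mathcal A(x)}\le1$. The true reward $f^*$ belongs to $\mathcal F$.

**Assumption 3.2.** The function $\mu$ is odd, and $0<\kappa\le\mu'\le L$ on $[-1,1]$. In particular, $\kappa\le1$.

There are two main examples. In the *linear class*, $K=d$, actions lie in the unit ball, and $f(x,a)=\langle\theta,a\rangle$ with $\|\theta\|_2\le1/2$. In the second example, actions are lotteries over $K$ responses, and $f$ is the expectation of an arbitrary, possibly nonlinear, function of the context and the response.

Round $t$ proceeds as follows. We omit the context from the notation when it is clear.

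1. The adversary chooses $x_t$. Let $\mathcal A_t=\mathcal A(x_t)$.
2. The learner selects $a_t,b_t\in\mathcal A_t$. We call $z_t=a_t-b_t$ the *query*.
3. The adversary sees the pair and chooses $s_t\in\{\pm1\}$.
4. A label $y_t\in\{\pm1\}$ is drawn with conditional mean $\mu(f^*(z_t))$.
5. The adversary sees $y_t$ and chooses $s'_t\in\{\pm1\}$. The learner observes only $o_t=s_ts'_ty_t$.

The adversary knows $f^*$, the algorithm and the entire past. We call
$$C=|\{t:s_t=-1\}|\qquad\text{and}\qquad S=|\{t:s'_t=-1\}|$$
the numbers of *blind* and *informed* flips. Both may be random. We write $C'=LC/\kappa$. The regret is
$$\mathrm{Regret}(T)=\sum_{t=1}^T\Big(2\max_{a\in\mathcal A_t}f^*(a)-f^*(a_t)-f^*(b_t)\Big).$$

**Remark 3.3.** Di et al. (2025) count every flip as informed. Blind flips can still reverse or erase the preference on any pairs the adversary likes. They model an attacker who selects comparisons by their content, or annotators who answer at random or in reverse on pairs of their choice. The greedy and random attacks in the experiments of Di et al. are blind. Forcing a prescribed answer requires informed flips.

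We use two complexity measures. Let $\mathcal F_0\subseteq\mathcal F$ be a finite $1/T$-net in the seminorm $\sup_x\|\cdot\|_{\mathcal A(x)}$. For a failure probability $\delta\in(0,1)$, put $H=\log(|\mathcal F_0|T/\delta)$.

Let $d_E\ge1$ bound the eluder dimension of the reward gaps (Russo and Van Roy, 2013). This is the greatest length of a sequence $(x_i,z_i)$, with $z_i\in\mathcal A(x_i)-\mathcal A(x_i)$, for which there are $\varepsilon\ge1/(20T)$ and $f_i,f'_i\in\mathcal F$ satisfying
$$\sum_{j<i}(f_i-f'_i)(x_j,z_j)^2\le\varepsilon^2<(f_i-f'_i)(x_i,z_i)^2\quad\text{for all }i.$$
For lotteries, this definition includes comparisons between mixed actions. For the linear class, $H=O(d\log T+\log(1/\delta))$ and $d_E=O(d\log T)$ (Russo and Van Roy, 2013).

## 4 Algorithm

ACDB has three parts. A forecaster predicts the reward gap of every possible query. A linearization step turns these predictions into a linear reward estimate. Randomized audits then test the estimate using only actions that appear nearly optimal.

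A *height* is a power of two in $[1/T,4]$. A *size* is a power of four in $[1,64T]$. A *scale* is a power of two in $[1/(64T^2),4]$. The algorithm takes a bound $\bar S\ge0$ on the number of informed flips. Put
$$n(\rho)=\frac{H}{\kappa^2\rho^2}+\frac{\bar S}{\kappa\rho},\qquad \iota=\log(4KT),\qquad\Lambda=c_0\iota^4,$$
where $c_0\ge1$ is a sufficiently large absolute constant. Every scale satisfies $n(\rho)\ge H/16\ge1/16$.

**Forecasting.** For a gap $u$ and a forecast $p$, define
$$\ell_\rho(u,p)=\frac{(u-p)^2}{\rho^2+u^2+p^2},\qquad\omega_\rho(u,p)=\left[\frac{(|p|-|u|)_+^2}{\rho^2}\right]_1.$$
The first loss is a relative error, and the second measures overestimation of the magnitude. A blind flip will cost a constant in the first loss and nothing in the second. Define the stakes
$$\lambda^1_\rho(u,p)=\frac{\kappa}{10}\cdot\frac{\rho^2(u-p)}{\rho^2+u^2+p^2},\qquad\lambda^2_\rho(u,p)=-\frac{\kappa}{10}\operatorname{sign}(p)\min\{\rho,(|p|-|u|)_+\}.$$
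There is one bettor, with initial wealth $W=1$, for every $f\in\mathcal F_0$, scale $\rho$ and $i\in\{1,2\}$. For $z\in\mathcal A_t-\mathcal A_t$, the forecast $p_t(z)\in[-1,1]$ is a solution of
$$\sum_{f,\rho,i}W_{f,\rho,i}\,\lambda^i_\rho(f(z),p)=0.\tag{1}$$
A solution exists because the left side is continuous in $p$, nonnegative at $-1$ and nonpositive at $1$. Since $\lambda^i_\rho(-u,-p)=-\lambda^i_\rho(u,p)$, we can choose $p_t$ to be odd, and we do so. After the round, we update
$$W_{f,\rho,i}\leftarrow W_{f,\rho,i}\Big(1+\lambda^i_\rho\big(f(z_t),p_t(z_t)\big)\big(o_t-\mu(p_t(z_t))\big)\Big).\tag{2}$$

**Linearization.** The forecast need not be linear in $z$. However, either it is nearly linear or three queries expose an error in it, whatever the true reward is.

**Lemma 4.1.** Let $A\subset\mathbb R^K$ be nonempty, compact and convex, and let $p:A-A\to[-1,1]$ be odd. There are a linear functional $g$, a number $\epsilon\in[0,1]$ and a nonempty set $Q\subseteq A-A$ with $|Q|\le3$ such that:

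(a) $|g(z)-p(z)|\le\epsilon+\frac1{50}\min\{|g(z)|,|p(z)|\}$ for all $z\in A-A$;

(b) $[\epsilon^2/\rho^2]_1\lesssim\log^2(K+2)\max_{q\in Q}\ell_\rho(f(q),p(q))$ for every linear $f$ and every $\rho>0$.

We call $(g,\epsilon,Q)$ a *linearization on $A$*. The proof is in Appendix B.1.

**Lists of claims.** Given a linearization, let $z^\circ$ maximize $g$ on $A-A$, with $z^\circ=0$ if $\|g\|_A=0$. A *claim* is either the pair $(z^\circ,p_t(z^\circ))$ or a *tie* $(z,0)$, where $z\in A-A$ and $g(z)=0$. The claim $(z,v)$ asserts that $f^*(z)\approx v$.

Lists of claims are indexed by $\alpha=(\text{type},h,k)$. Here the type is *steep* or *flat*, $h$ is a height and $k$ is a size. Set $n_\alpha=k\,n(h)$ for steep lists and $n_\alpha=n(h/k)$ for flat lists. The number $n_\alpha$ serves as a guess for $C'$.

If list $\alpha$ is audited in round $t$, define
$$e_{t,\alpha}(f)=\Big[h^{-2}\sum_{(z,v)\text{ in the list}}(f(z)-v)^2\Big]_1,$$
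and otherwise put $e_{t,\alpha}(f)=0$. The hypotheses that remain plausible for $\alpha$ are
$$\mathcal V_{t,\alpha}=\Big\{f\in\mathcal F:\sum_{t'<t}e_{t',\alpha}(f)\le2\Lambda n_\alpha\Big\}.$$

To *build* list $\alpha$, start from the empty list. While it has fewer than $k$ entries, look for a claim $(z,v)$ and a *witness* $f\in\mathcal V_{t,\alpha}$ with
$$\sum_{(z',v')\text{ in the list}}(f(z')-v')^2\le(h/50)^2,\qquad|f(z)-v|>h/10.\tag{3}$$
Append the claim if one exists, and stop otherwise. The list is *full* if it reaches $k$ entries. By (3), no claim is added twice.

**Audits.** Let $w_1,\dots,w_k$ be the queries of the ties in the list, padded with zero vectors. With probability $1/2$, the *audit* of the list draws uniformly from $Q\cup\{z^\circ\}$. Otherwise it draws
$$q=\frac{z^\circ+\tau w_i}{1+|\tau|}\quad\text{(steep)},\qquad\qquad q=\frac1k\sum_{i=1}^k\xi_iw_i\quad\text{(flat)}.\tag{4}$$
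In the steep case, $i$ is uniform in $\{1,\dots,k\}$ and $\tau$ is independently uniform in $\{\pm2^j:j\in\mathbb Z,\ 2^{|j|}\le4T\}$. In the flat case, the $\xi_i$ are independent uniform signs. By convexity, $q\in A-A$.

Querying the ties one at a time would let the adversary hide a false tie by attacking a $1/k$ fraction of the rounds. The two audits prevent this in different ways. In a steep audit, a false tie cancels the signal of $z^\circ$ for some $\tau$, and blind flips cannot restore a missing signal. When no such signal is available, a flat audit spreads the false tie over a constant fraction of the queries.

Finally, write $\mathrm{Cap}(g,h)=\{a\in\mathcal A_t:g(a)\ge\max_{\mathcal A_t}g-h\}$.

> **Algorithm 1: ACDB, round $t$.**
> 1. Observe $x_t$ and define $p_t$ by (1).
> 2. Let $A_0=\mathcal A_t$, with linearization $(g_0,\epsilon_0,Q_0)$. Let $h_0$ be the least height that is at least $\max\{\|g_0\|_{A_0},\epsilon_0\}$.
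> 3. For stages $j=0,1,\dots$:
>    - Call the stage *regular* if $h_j\ge2/T$ and $\epsilon_j\le h_j/100$. If it is not regular, stop.
>    - Using $(A_j,g_j)$, build the list $(\text{steep},h_j,k)$ for every size $k$. If one is full, stop.
>    - Set $h_{j+1}=h_j/2$ and $A_{j+1}=\mathrm{Cap}(g_j,h_{j+1})$. Compute a linearization $(g_{j+1},\epsilon_{j+1},Q_{j+1})$ on $A_{j+1}$.
> 4. Let $j$ be the stopping stage. The *audited* lists are those built at stages $j-1$ and $j$. If $j=0$, also build and audit $(\text{flat},h,k)$ for all heights $h\ge h_0$ and sizes $k$, using $(A_0,g_0)$.
> 5. Let $P_t$ be the equal mixture of these audits and the uniform distribution on $Q_j$. Draw $z_t\sim P_t$, and play $a_t,b_t\in A_{\max\{j-1,0\}}$ with $a_t-b_t=z_t$.
> 6. Observe $o_t$ and apply (2).

The height $h_0$ exists because Lemma 4.1(a) gives $\|g_0\|_{A_0}\le2.02$. Step 5 is feasible because the sets $A_j$ are nested (Lemma A.1).

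**Computational Complexity.** ACDB maintains wealth over a net of $\mathcal F$ and searches over claims. It is therefore a statistical result. Section 6 gives a tractable alternative for linear rewards.

## 5 Main Results

### 5.1 Upper Bounds

The analysis rests on two guarantees for the forecaster. We abbreviate $\ell_{t,\rho}(z)=\ell_\rho(f^*(z),p_t(z))$, and similarly $\omega_{t,\rho}(z)$.

**Lemma 5.1.** With probability at least $1-\delta$, either $S>\bar S$ or, for every scale $\rho$,
$$\sum_{t=1}^T\mathbb E_{z\sim P_t}\ell_{t,\rho}(z)\lesssim C'+n(\rho),\qquad\sum_{t=1}^T\mathbb E_{z\sim P_t}\omega_{t,\rho}(z)\lesssim n(\rho).\tag{5}$$

The audits extend these bounds from single queries to whole lists, without multiplying $C'$ by the list size.

**Lemma 5.2.** If (5) holds, then $\sum_te_{t,\alpha}(f^*)\le\Lambda(C'+n_\alpha)$ for every $\alpha$. Moreover, for each height $h$, at most $\Lambda(C'+n(h))$ rounds stop at a stage with $h_j=h$ and $\epsilon_j>h/100$.

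Both lemmas are proved in Appendix B. They lead to our main theorem, which is proved in Appendix A.1.

**Theorem 5.3.** Let Assumptions 3.1 and 3.2 hold. Against every adversary, with probability at least $1-\delta$, either $S>\bar S$ or ACDB satisfies
$$\mathrm{Regret}(T)\lesssim\log^6(4KT)\left(\frac{\sqrt{d_EHT}}{\kappa}+\frac{d_E\bar S}{\kappa}+C'+\frac{d_E\sqrt{HC'}}{\kappa}\right),\qquad C'=\frac{LC}{\kappa}.$$
The algorithm uses no information about $C$.

**Corollary 5.4.** For the linear class with a fixed link and no informed flips, ACDB with $\bar S=0$ has regret
$$\tilde O\big(d\sqrt T+C+d^{3/2}\sqrt C\big).$$
This is $\tilde O(d\sqrt T)$ for all $C\le T/d$. It is $\tilde O(d\sqrt T+C)$ for every $C$ if $T\ge d^4$.

The last statement follows from $2d^{3/2}\sqrt C\le d^3+C$. Thus ACDB retains the uncorrupted rate over the entire range of $C$ in which the bound $d\sqrt T+dC$ is nontrivial.

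**Remark 5.5 (sigmoid link).** Suppose $\sigma$ is the sigmoid and $\|\theta^*\|_2\le B$, where $B\ge1$. Run ACDB for the parameter $\theta^*/(2B)$, and contract each selected pair about its midpoint by the factor $1/(2B)$. The labels then follow the normalized model, and the total reward of the pair is unchanged. The regret is $\tilde O\big(B(d\sqrt T+d\bar S+C+d^{3/2}\sqrt C)\big)$, with no factor exponential in $B$.

### 5.2 Lower Bounds

In this subsection, constants may depend on the link. The proofs are in Appendices A.2 and A.3.

**Theorem 5.6.** Suppose there are no informed flips and at most $C$ blind flips, where the integer $C\le T$ is known to the learner.

(a) For the linear class with convex action sets and $T\ge d^2$, every learner has expected regret $\Omega(d\sqrt T+C)$ on some instance.

(b) Let $K\ge8$, $C\ge1$ and $T\ge K\sqrt C$. There is a class of $K+1$ rewards on the simplex, with $d_E=\tilde O(K)$, on which every learner has worst-case expected regret $\Omega(K\sqrt C)$.

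Part (a) is standard (compare Li et al., 2024, and Di et al., 2025), and it shows that the two rates at the end of Corollary 5.4 are optimal up to logarithms. Part (b) shows that the last term of Theorem 5.3 cannot be deleted. For example, at $C=K$ and $T\approx K^{3/2}$ the lower bound is of order $K^{3/2}$, while the other terms are $\tilde O(K^{5/4})$.

The next theorem adapts the simulation argument of Bogunovic et al. (2021) and He et al. (2022). It shows that both of our hypotheses are needed.

**Theorem 5.7.** Let $d\ge2$ and consider linear rewards with $\|\theta\|_2\le1/2$ in either of two settings:

(a) the action set is the simplex and the flips are informed;

(b) the action set is $\{\mathbf e_1,\dots,\mathbf e_d\}$ and the flips are blind.

Suppose a learner has expected regret at most $R\le T/32$ on every instance without flips. Then, on some instance, $O(R/d)$ flips force expected regret at least $T/16$.

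In both settings, a budget of $C$ flips therefore costs $\Omega(\min\{T,dC\})$. Moreover, a learner with the optimal uncorrupted rate is defeated by $\tilde O(\sqrt T)$ flips.

## 6 A Simple Algorithm for Linear Rewards

### 6.1 Key Ideas of the Algorithm

Consider the linear class with $S=0$. If every queried gap is $O(\rho)$, then $C$ blind flips increase the confidence radius of the unweighted estimator by only $O(\rho\sqrt C)$. So we shrink the comparisons, where RCDB down-weights the observations. Exploring with a smaller $\rho$ costs no additional regret, which lets us maintain all values of $\rho$ at once.

Extend $\mu$ from $[-1,1]$ to $\mathbb R$ continuously with slope $\kappa$. Use levels $j=0,\dots,\lceil\log_2T\rceil$, and put $\rho_j=2^{-j}$. With sums over the past rounds assigned to level $j$, let $V_j=I+\sum z_iz_i^\top$, and let $\theta_j$ be the unique solution of
$$\kappa\theta+\sum\big(\mu(\langle\theta,z_i\rangle)-o_i\big)z_i=0.$$
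Write $\|z\|_V=\sqrt{z^\top Vz}$. Put $\mathcal E_j=\{\theta:\|\theta-\theta_j\|_{V_j}\le\beta\}$, where $\beta=c_1\sqrt{d\log(T/\delta)}/\kappa$ and $c_1$ is a large absolute constant.

> **Algorithm 2: SCDB, round $t$.**
> 1. Find the least $j_0$ with $\bigcap_{j\ge j_0}\mathcal E_j\neq\emptyset$, and take $\hat\theta$ in this intersection.
> 2. Let $a_t$ maximize $\langle\hat\theta,a\rangle$ on $\mathcal A_t$. Put $G(b)=\langle\hat\theta,a_t-b\rangle$ and $U_j(b)=2\beta\|b-a_t\|_{V_j^{-1}}$.
> 3. For each $j\ge j_0$, let $b^j$ maximize $2U_j(b)-G(b)$ on $\mathcal A_t$, and put $u_j=U_j(b^j)$.
> 4. Assign the round to a level $j\ge j_0$ that maximizes $\min\{u_j,\rho_j\}$, and call this value $v_t$.
> 5. Play $a_t$ and $b_t=a_t+(v_t/u_j)(b^j-a_t)$, with $b_t=a_t$ if $u_j=0$.

### 6.2 Theoretical Results

**Theorem 6.1.** For the linear class with no informed flips, with probability at least $1-\delta$, SCDB satisfies
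$$\mathrm{Regret}(T)=\tilde O\big(d\sqrt T/\kappa+dCL^2/\kappa^2\big).$$

The proof is in Appendix C. Each round requires $O(\log T)$ convex programs and $O(\log T)$ optimistic maximizations of the kind used by RCDB. For lotteries over a listed set of responses, the maximum in Step 3 is attained at a single response and can be found by enumeration.

## 7 Conclusion

On convex action sets, an adversary who sees the selected pair but not its label is much less damaging than existing bounds suggest. Up to logarithms and a lower-order term, each of its flips costs one unit of regret, and the learner need not know how many flips there will be. If the adversary also sees the label, each flip can cost $d$ and the budget must be known.

**Limitations and Future Works.** The learner must be able to present mixtures of actions, and it must know the link. We do not know whether a dimension-free cost per flip can be attained in polynomial time. For linear rewards, we also do not know whether the term $d^{3/2}\sqrt C$ is necessary in the remaining range $T/d<C<d^3$.

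## A Proof of Theorems in Section 5

### A.1 Proof of Theorem 5.3

We need three deterministic lemmas, which are proved in Appendix B. The first describes the regular stages.

**Lemma A.1.** Put $g_{-1}=g_0$, so that $A_j=\mathrm{Cap}(g_{j-1},h_j)$ for all $j\ge0$. At every regular stage $j$, we have $|p_t|\le1.04h_j$ and $|g_j-p_t|\le0.04h_j$ on $A_j-A_j$. Moreover,
$$\|g_j-g_{j-1}\|_{A_j}\le0.08h_j,\qquad h_j/2\le\|g_j\|_{A_j}\le1.08h_j,\qquad\mathrm{Cap}(g_j,h_j/2)\subseteq A_j.$$

The second says that a list which is not full serves as a certificate.

**Lemma A.2.** Suppose that list $\alpha$, of height $h$, is audited in round $t$ and is not full. Let $f\in\mathcal V_{t,\alpha}$ satisfy $e_{t,\alpha}(f)\le1/2500$. If the list is steep and was built at stage $j$, then $A_j\subseteq\mathrm{Cap}(f,3h/2)$. If it is flat, then $\|f\|_{\mathcal A_t}\le3h$.

The third says that full lists are rare.

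**Lemma A.3.** A list $\alpha$ of size $k$ is both full and audited in at most $O(\Lambda d_En_\alpha/k)$ rounds.

*Proof of Theorem 5.3.* Each round has regret at most $2$, so we may assume $C'\le T$. Assume also that (5) holds. By Lemma 5.2,
$$n_\alpha\ge C'\quad\Longrightarrow\quad f^*\in\mathcal V_{t,\alpha}\text{ for all }t.\tag{6}$$

For each type and height, call the least size with $n_\alpha\ge C'$ *critical*. It exists because the largest size exceeds $16T$. If the critical size exceeds $1$, then minimality gives $n_\alpha\le16C'$.

Put $R_0=(\sqrt{d_EHT}+d_E\bar S)/\kappa$. Every height satisfies
$$h\min\{T,d_En(h)\}\le\min\Big\{hT,\frac{d_EH}{\kappa^2h}\Big\}+\frac{d_E\bar S}{\kappa}\le R_0.\tag{7}$$

**Step 1: the stopping heights.** Let $\bar h_t$ be the height at which round $t$ stops. Rounds with $\bar h_t<2/T$ contribute at most $2$ to $\sum_t\bar h_t$.

Fix a height $h\ge2/T$. By Lemma 5.2, at most $\Lambda(C'+n(h))$ rounds stop at height $h$ because the stage is not regular. By Lemma A.3, summed over the $O(\iota)$ sizes, at most $O(\iota\Lambda d_En(h))$ rounds stop there because a list is full. The total is also at most $T$. Summing over heights and using (7) gives
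$$\sum_t\bar h_t\lesssim\Lambda C'+\iota^2\Lambda R_0.\tag{8}$$

**Step 2: exceptional rounds.** Call round $t$ *exceptional* if some audited list of critical size is not full and has $e_{t,\alpha}(f^*)>1/2500$. Such a list is nonempty and not full, so its size exceeds $1$ and $n_\alpha\le16C'$. By Lemma 5.2, each of the $O(\iota)$ critical lists causes $O(\Lambda C')$ exceptional rounds. Their total regret is $O(\iota\Lambda C')$. From now on we consider only the other rounds.

**Step 3: rounds that stop at a stage $j\ge1$.** The critical steep list of stage $j-1$ is audited and is not full. Its height is $2\bar h_t$. By (6) and Lemma A.2, $A_{j-1}\subseteq\mathrm{Cap}(f^*,3\bar h_t)$. The regret of the round is at most $6\bar h_t$.

**Step 4: rounds that stop at stage $0$.** The regret is at most $2\|f^*\|_{\mathcal A_t}$. If $\|f^*\|_{\mathcal A_t}\le3\bar h_t$, this is at most $6\bar h_t$. Otherwise there is a height $h\ge\bar h_t$ with $3h<\|f^*\|_{\mathcal A_t}\le6h$. By (6) and Lemma A.2, the critical flat list of height $h$ must be full. Let $k$ be its size. By Lemma A.3, the rounds associated with this $h$ have total regret
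$$O\big(\Lambda h\min\{T,\ d_E\,n(h/k)/k\}\big).$$
If $k=1$, this is $O(\Lambda R_0)$ by (7). If $k>1$, put $\rho=h/k$. Then $H/(\kappa\rho)^2\le n(\rho)\le16C'$, and hence
$$\frac{h\,d_E\,n(\rho)}{k}=d_E\Big(\frac{H}{\kappa^2\rho}+\frac{\bar S}{\kappa}\Big)\le\frac{d_E(4\sqrt{HC'}+\bar S)}{\kappa}.$$

Sum over the $O(\iota)$ heights, and add the regret from Step 2 and six times (8). Since $\Lambda=c_0\iota^4$, the theorem follows from Lemma 5.1. ∎

### A.2 Proof of Theorem 5.6

**(a)** Take $\mathcal A=[-1,1]^d/\sqrt d$ and $\theta\in\{\pm c\sqrt{d/T}\}^d$, where $c>0$ is small, and use no flips. Then $\|\theta\|_2\le c$, and all label means lie in $[-1/2,1/2]$.

Changing one sign of $\theta$ changes every gap by at most $4c/\sqrt T$. The two laws of the transcript therefore have relative entropy $O(L^2c^2)$, and total variation distance at most $1/2$ for small $c$. For uniformly random $\theta$, each coordinate of each $a_t$ consequently fails to have the correct sign with probability at least $1/4$. Each failure costs at least $c/\sqrt T$, so the expected regret is at least $cd\sqrt T/4$.

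For the second term, take the unit ball and $\theta=\pm\mathbf e_1/2$. Flip the first $C$ labels in one of the two instances. The instances are then indistinguishable for $C$ rounds, and the regrets of any pair under the two instances sum to $2$. One instance therefore has expected regret at least $C$.

**(b)** Put $M=8T/K$ and $\gamma=\sqrt C/(4M\max\{1,L\})\le1/32$. Take $\mathcal F=\{0,\gamma\mathbf e_1,\dots,\gamma\mathbf e_K\}$. This is a subset of the linear class, so $d_E=\tilde O(K)$.

Let $M_i=\sum_t(a_{t,i}+b_{t,i})$. Under the reward $0$, the labels are fair coins. Since $\sum_iM_i=2T$, some $i$ has $\mathbb P_0(M_i>M)\le1/4$.

Under $\gamma\mathbf e_i$, the adversary acts only while the running sum of $a_{t,i}+b_{t,i}$, including the current round, is at most $M$. It draws $s_t$ uniformly whenever $a_{t,i}+b_{t,i}>M/C$. This happens at most $C$ times, and it makes the observation a fair coin.

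Stop the transcript as soon as the running sum exceeds $M$, before that round's label is observed. A sign with mean $u$ has relative entropy at most $u^2$ from a fair coin. The stopped transcripts under the two rewards therefore have relative entropy at most $L^2\gamma^2M^2/C\le1/16$. By Pinsker's inequality, $M_i\le M\le T$ with probability at least $1/2$ under $\gamma\mathbf e_i$. On this event the regret is $\gamma(2T-M_i)\ge\gamma T=\Omega(K\sqrt C)$. ∎

### A.3 Proof of Theorem 5.7

Let $\theta_1=\mathbf e_1/8$, and let $\theta_i=\mathbf e_1/8+\mathbf e_i/4$ for $i\ge2$. With $M_i$ as above, the regret under $\theta_1$ is $\frac18\sum_{i\ge2}M_i$. So some $i\ge2$ has $\mathbb E_{\theta_1}M_i\le16R/d$.

Under $\theta_i$, let the adversary give $o_t$ the conditional mean $\mu(\langle\theta_1,z_t\rangle)$, as follows.

- In setting (a), it uses a maximal coupling of the two label laws. This flips with probability at most $L|z_{t,i}|/8$.
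- In setting (b), it acts only when exactly one selected action is $\mathbf e_i$. Then $|\langle\theta_1,z_t\rangle|\le|\langle\theta_i,z_t\rangle|$ and the latter is nonzero. It draws $s_t$ with mean $\mu(\langle\theta_1,z_t\rangle)/\mu(\langle\theta_i,z_t\rangle)$.

The learner's transcript now has the same law as under $\theta_1$. The expected number of flips is therefore at most $16\max\{1,L\}R/d$. Truncate the attack at four times this number. By Markov's inequality, truncation changes the transcript with probability at most $1/4$. Also, $\mathbb P_{\theta_1}(M_i>T)\le1/4$. With probability at least $1/2$, the regret under $\theta_i$ is thus at least $(2T-M_i)/8\ge T/8$. ∎

## B Proof of the Lemmas

### B.1 Proof of Lemma 4.1

Let $D=A-A$, $m=\lceil\log_2(K+2)\rceil$ and $\eta=1/(100m)$. For $r\ge0$, put $\psi_r(u)=\max\{e^ru,e^{-r}u\}$. This function is increasing and sublinear, and $\psi_r\circ\psi_{r'}=\psi_{r+r'}$. Define
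$$\Delta=\sup_{z,z'\in D,\ \nu\in[0,1]}\Big(p(\nu z+(1-\nu)z')-\nu\psi_\eta(p(z))-(1-\nu)\psi_\eta(p(z'))\Big).$$
Since $p(0)=0$, we have $\Delta\ge0$. Set $\epsilon=\min\{1,3m\Delta\}$.

**(a)** If $\epsilon=1$, take $g=0$. Otherwise, we first note that every convex combination of $2^j$ points satisfies
$$p\Big(\sum_i\nu_iz_i\Big)\le\sum_i\nu_i\psi_{j\eta}(p(z_i))+je^{j\eta}\Delta.\tag{9}$$
This follows by induction on $j$. Split the points into two halves, apply the definition of $\Delta$ to the two barycenters, and use the three properties of $\psi$.

Let $U(z)=\psi_{1/100}(p(z))+2m\Delta$, and let $\underline U$ be its lower convex envelope on $D$. By Carathéodory's theorem in $\mathbb R^{K+1}$, the envelope is an infimum over combinations of at most $K+2\le2^m$ points. Hence (9) gives $\underline U(0)\ge p(0)=0$.

The set $D$ is symmetric, so $0$ lies in its relative interior. Thus $\underline U$ has a subgradient $g$ at $0$, and $g\le\underline U\le U$ on $D$. Applying this inequality at $z$ and at $-z$ gives
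$$|g(z)-p(z)|\le|p(z)|/99+2m\Delta.$$
Substituting $|p|\le|g|+|g-p|$ also gives $|g(z)-p(z)|\le|g(z)|/98+3m\Delta$. This proves (a).

**(b)** If $\Delta=0$, take $Q=\{0\}$. Otherwise choose $z,z',\nu$ attaining at least $\Delta/2$ in the supremum. Let $\bar z=\nu z+(1-\nu)z'$ and $Q=\{\bar z,z,z'\}$. Put
$$G=p(\bar z)-\nu p(z)-(1-\nu)p(z'),\qquad R=\nu|p(z)|+(1-\nu)|p(z')|.$$
Since $\psi_\eta(u)-u\ge\eta|u|/2$, we have $G\ge\Delta/2+\eta R/2$.

Give the points $\bar z,z,z'$ the weights $1,\nu,1-\nu$. The weighted sum of $|p(q)|+\epsilon$ is at most $G+2R+2\epsilon\le6G/\eta$. For linear $f$, the weighted sum of $\zeta(q)=|f(q)-p(q)|$ is at least $G$. Hence some $q\in Q$ has
$$\zeta(q)\ge(\eta/6)(|p(q)|+\epsilon).$$
At this point the denominator of $\ell_\rho$ is at most $\rho^2+3p(q)^2+2\zeta(q)^2\le\rho^2+110\zeta(q)^2/\eta^2$. Therefore
$$\ell_\rho(f(q),p(q))\gtrsim\min\{\zeta(q)^2/\rho^2,\eta^2\}\gtrsim\eta^2[\epsilon^2/\rho^2]_1.\qquad∎$$

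### B.2 Proof of Lemma 5.1

For $u,p\in[-1,1]$, both stakes satisfy $|\lambda^i_\rho(u,p)|\le\min\{1/5,\kappa\rho/10\}$. They are also $0.4$-Lipschitz in $u$. For $i=1$, this follows by differentiation from
$$2|u|\,|u-p|\le3(\rho^2+u^2+p^2).\tag{10}$$
Thus all wealths stay positive, and by (1) their sum is constant. Every bettor consequently has final log-wealth at most $O(H)$.

Fix $\rho$ and $i$. Write $u_t=f^*(z_t)$, $p_t=p_t(z_t)$ and $\lambda_t=\lambda^i_\rho(u_t,p_t)$. Comparison with the bettor whose hypothesis is within $1/T$ of $f^*$ gives
$$\sum_t\log\big(1+\lambda_t(o_t-\mu(p_t))\big)\le O(H).$$

We bound the left side from below using three facts.

- We have $\log(1+v)\ge v-v^2$ for $|v|\le1/2$, and $|o_t-\mu(p_t)|\le2$.
- Replacing $o_t$ by $s_ty_t$ changes $\sum_t\lambda_to_t$ by at most $\kappa\rho S$.
- Both $\lambda_t$ and $s_t$ are fixed before $y_t$ is drawn. By Hoeffding's lemma and Markov's inequality, with probability at least $1-\delta'$,
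$$\sum_t\lambda_ts_t(y_t-\mu(u_t))\ge-\tfrac12\sum_t\lambda_t^2-\log(1/\delta').$$

Take $\delta'$ to be $\delta$ divided by four times the number of scales. Combining these facts gives
$$\sum_t\Big(\lambda_t\big(s_t\mu(u_t)-\mu(p_t)\big)-4.5\lambda_t^2\Big)\le O(H)+\kappa\rho S.\tag{11}$$

For $i=1$, Assumption 3.2 gives
$$\lambda_t(\mu(u_t)-\mu(p_t))\ge\frac{\kappa^2\rho^2}{10}\ell_{t,\rho}(z_t),\qquad\lambda_t^2\le\frac{\kappa^2\rho^2}{100}\ell_{t,\rho}(z_t).$$
By (10), a blind flip lowers the summand in (11) by at most $2|\lambda_t\mu(u_t)|\le\kappa L\rho^2$. So when $S\le\bar S$, we obtain $\sum_t\ell_{t,\rho}(z_t)\lesssim C'+n(\rho)$.

For $i=2$, and for *either* value of $s_t$,
$$\lambda_t\big(s_t\mu(u_t)-\mu(p_t)\big)\ge|\lambda_t|\big(\mu(|p_t|)-\mu(|u_t|)\big)\ge\frac{\kappa^2\rho^2}{10}\omega_{t,\rho}(z_t).$$
Also, $\lambda_t^2=\kappa^2\rho^2\omega_{t,\rho}(z_t)/100$. So when $S\le\bar S$, we obtain $\sum_t\omega_{t,\rho}(z_t)\lesssim n(\rho)$.

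It remains to pass to expectations. Both losses lie in $[0,2]$, and a variable $Y\in[0,2]$ satisfies $\mathbb Ee^{-Y/2}\le e^{-\mathbb EY/4}$. By Markov's inequality, with probability at least $1-\delta'$, the sum of the conditional means is at most twice the realized sum plus $4\log(1/\delta')$. A union bound over the four events for each scale proves (5). ∎

### B.3 Proof of Lemmas A.1 and A.2

We first show that for linear $f,g$ and $A=\mathrm{Cap}(g,h)$,
$$\|f-g\|_A\le h/2\quad\Longrightarrow\quad\mathrm{Cap}(f,h/2)\subseteq A\subseteq\mathrm{Cap}(f,3h/2).\tag{12}$$
Let $\hat a$ maximize $g$ on $\mathcal A_t$, and let $a\in\mathcal A_t\setminus A$. Then $r=g(\hat a-a)>h$. The point $a'=\hat a+(h/r)(a-\hat a)$ lies in $A$, so $f(\hat a-a')\ge h/2$. Hence $f(\hat a-a)\ge r/2>h/2$, which proves the first inclusion. In particular, $A$ contains a maximizer of $f$. The second inclusion now follows from $\|f\|_A\le3h/2$.

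*Proof of Lemma A.1.* We use induction on $j$. On $A_j-A_j$ we have $|g_{j-1}|\le h_j$. For $j\ge1$, the previous linearization applies on this set because $A_j\subseteq A_{j-1}$, and $\epsilon_{j-1}\le h_j/50$. Lemma 4.1(a) gives $|g_{j-1}-p_t|\le0.04h_j$. The same bound holds for $j=0$, since $\epsilon_0\le h_0/100$.

Hence $|p_t|\le1.04h_j$. Applying Lemma 4.1(a) to $g_j$ gives $|g_j-p_t|\le0.04h_j$. The two upper bounds on ranges follow, and (12) gives the inclusion.

For the lower bound at $j=0$, note that $h_0/2$ is a height and $\epsilon_0<h_0/2$. Minimality of $h_0$ then gives $\|g_0\|_{A_0}>h_0/2$. For $j\ge1$, the range of $g_{j-1}$ on $\mathcal A_t$ is at least $h_{j-1}/2=h_j$. By convexity, $\|g_{j-1}\|_{A_j}=h_j$, so $\|g_j\|_{A_j}\ge0.92h_j$. ∎

*Proof of Lemma A.2.* Let $(A,g)$ be the pair used to build the list. The function $f$ satisfies the first condition of (3). Since the list is not full, $f$ matches every claim to within $h/10$.

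Every $z\in A-A$ can be written as $z=\nu z^\circ+2w$, with $|\nu|\le1$, $w\in A-A$ and $g(w)=0$. To see this, take $\nu=g(z)/g(z^\circ)$, or $\nu=0$ if $g(z^\circ)=0$.

For a steep list, Lemma A.1 now gives $\|f-g_j\|_{A_j}\le0.04h+0.1h+0.2h$. So $\|f-g_{j-1}\|_{A_j}\le0.42h$, and (12) applies.

For a flat list, $h\ge h_0$ and Lemma 4.1(a) give $|p_t(z^\circ)|\le2.02h$. Therefore $\|f\|_{\mathcal A_t}\le2.02h+0.3h\le3h$. ∎

### B.4 Proof of Lemma 5.2

The denominator of $\ell_\rho$ is at most $\rho^2+3p^2+2(u-p)^2$. Hence
$$|p|\le3\rho\quad\Longrightarrow\quad[(u-p)^2/\rho^2]_1\lesssim\ell_\rho(u,p).\tag{13}$$

Fix an audited list, with linearization $(g,\epsilon,Q)$, and put $u_i=f^*(w_i)$. For both types of list, $|p_t(z^\circ)|\le3h$. By (13) and the subadditivity of $[\cdot]_1$,
$$e_{t,\alpha}(f^*)\lesssim\ell_{t,h}(z^\circ)+X,\qquad X=\Big[\sum_{i=1}^ku_i^2/h^2\Big]_1.\tag{14}$$

**Flat lists.** Put $\rho=h/k$. If $\epsilon\ge\rho$, then $X\le[\epsilon^2/\rho^2]_1$.

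Otherwise, consider the random query $q$ in (4). It has $g(q)=0$, so $|p_t(q)|\le\epsilon<\rho$. The variable $Y=f^*(q)/\rho=\sum_i\xi_iu_i/h$ satisfies $\mathbb EY^4\le3(\mathbb EY^2)^2$. By the Paley–Zygmund inequality, $Y^2\ge\mathbb EY^2/2$ with probability at least $1/12$. Thus $X\lesssim\mathbb E[Y^2]_1$. Now use (13) and $f^*(q)^2\le2(f^*(q)-p_t(q))^2+2\epsilon^2$. In both cases we obtain
$$e_{t,\alpha}(f^*)\lesssim\ell_{t,h}(z^\circ)+\mathbb E\,\ell_{t,h/k}(q)+[k^2\epsilon^2/h^2]_1.\tag{15}$$

**Steep lists.** Put $\gamma=g(z^\circ)$ and $u^\circ=f^*(z^\circ)$. By Lemma A.1, $\gamma\in[h/2,1.08h]$. If $|u^\circ-\gamma|>\gamma/4$, then $|u^\circ-p_t(z^\circ)|\ge0.085h$. In that case (13) gives $e_{t,\alpha}(f^*)\le1\lesssim\ell_{t,h}(z^\circ)$.

Suppose instead that $u^\circ\in[3\gamma/4,5\gamma/4]$, and fix $i$ with $|u_i|\ge h/T$. Choose a signed power of two $\tau$ with $-\tau u_i\in[2u^\circ/3,4u^\circ/3]$. Since $|u_i|\le1$,
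$$\frac1{4T}\le|\tau|\le\frac{5\gamma}{3|u_i|}\le2T.$$
So $\tau$ is available in (4). The corresponding query $q_i$ satisfies
$$g(q_i)=\frac{\gamma}{1+|\tau|}\ge\frac{\min\{h,|u_i|\}}4,\qquad|f^*(q_i)|\le\frac5{12}g(q_i),\qquad p_t(q_i)\ge0.98\,g(q_i)-\epsilon.$$
Hence $|p_t(q_i)|-|f^*(q_i)|\ge\min\{h,|u_i|\}/8-\epsilon$, and so
$$[u_i^2/h^2]_1\lesssim\omega_{t,h}(q_i)+\epsilon^2/h^2.$$

Each pair $(i,\tau)$ has probability $\gtrsim1/(k\iota)$ in (4). The indices with $|u_i|<h/T$ contribute at most $k/T^2$ to $X$. So in both cases,
$$e_{t,\alpha}(f^*)\lesssim\ell_{t,h}(z^\circ)+k\iota\,\mathbb E\,\omega_{t,h}(q)+[k\epsilon^2/h^2]_1+k/T^2.\tag{16}$$

**Summation.** By Lemma 4.1(b), the terms containing $\epsilon$ are $O(\iota^2\max_{q\in Q}\ell_{t,\rho}(q))$. Here $\rho=h/k$ in (15) and $\rho=h/\sqrt k$ in (16), and both are scales.

Each component of $P_t$ has weight $\gtrsim\iota^{-2}$. We may therefore sum (15) and (16) over rounds and apply (5). The factor $k$ in (16) multiplies only the loss $\omega$, whose bound does not involve $C'$. Since $n(h)\le n(h/k)$ and $n(h/\sqrt k)\le kn(h)$, we obtain
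$$\sum_te_{t,\alpha}(f^*)\lesssim\iota^4(C'+n_\alpha).$$

Finally, suppose round $t$ stops at height $h$ with $\epsilon_j>h/100$. The uniform distribution on $Q_j$ is a component of $P_t$, so Lemma 4.1(b) gives $1\lesssim\iota^4\,\mathbb E_{P_t}\ell_{t,h}$. By (5), there are $O(\iota^4(C'+n(h)))$ such rounds.

None of the implied constants depends on $c_0$. Choosing $c_0$ large enough proves both statements. ∎

### B.5 Proof of Lemma A.3

Fix the transcript, and suppose that the list is full and audited in $M$ rounds. Put $N=2\Lambda n_\alpha$ and $\beta=h/50$. Keep each of these rounds independently with probability $1/(5000N)$.

Call a claim in a kept round *good* if its witness $f$ satisfies $\sum e_{t',\alpha}(f)\le1/2500$, where the sum is over the earlier kept rounds. The sum over all earlier rounds is at most $N$, because $f\in\mathcal V_{t,\alpha}$. By Markov's inequality, a claim is good with probability at least $1/2$, given that its round is kept. Some outcome therefore has $r\ge Mk/(10000N)$ good claims.

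List the good claims $(z_i,v_i)$ in order of creation, each with its context and its witness $f_i$. Goodness implies that the truncation $[\cdot]_1$ is inactive for $f_i$ in the earlier kept rounds. Together with (3), this gives
$$\sum_{j<i}(f_i(z_j)-v_j)^2\le2\beta^2,\qquad|f_i(z_i)-v_i|>5\beta.$$
For $i<r$, the triangle inequality yields
$$\sum_{j<i}(f_i-f_r)(z_j)^2\le8\beta^2\le(3\beta)^2,\qquad|(f_i-f_r)(z_i)|>(5-\sqrt2)\beta>3\beta.$$
Since $3\beta\ge1/(20T)$, the definition of $d_E$ gives $r-1\le d_E$. Thus $M\lesssim d_EN/k$. ∎

## C Proof of Theorem 6.1

Call level $j$ *valid* if $L\rho_j\sqrt C\le\sqrt d$. If no level is valid, then $L^2C>dT^2$ and the bound is trivial. Otherwise the valid levels are those with $j\ge j^*$, for some $j^*$.

**One round.** Optimality of $b^j$ gives $G(b^j)\le2u_j$, and also $U_j(b)\le u_j+G(b)/2$ for all $b$. In particular, $G(b_t)\le2v_t$.

Suppose $j\ge j_0$ and $\theta^*\in\mathcal E_j$. Then $|\langle\theta^*-\hat\theta,b-a_t\rangle|\le U_j(b)$ for all $b$. Consequently $a_t$ is $u_j$-optimal, and $\langle\theta^*,a_t-b_t\rangle\le u_j+3v_t$. The regret of the round therefore satisfies
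$$r_t\le3u_j+3v_t.\tag{17}$$
If the round is also assigned to level $j$, then $U_j(b_t)=v_t$, and so $|\langle\theta^*,z_t\rangle|\le3v_t\le3\rho_j$.

**Confidence sets.** Put $\mu_i=\mu(\langle\theta^*,z_i\rangle)$, so that $o_i-\mu_i=s_i(y_i-\mu_i)+(s_i-1)\mu_i$. We use the lower bound $\kappa$ on the slope of $\mu$, together with the inequality $\|\sum\nu_iz_i\|_{V_j^{-1}}\le\|\nu\|_2$. With sums over the past rounds of level $j$, they give
$$\kappa\|\theta_j-\theta^*\|_{V_j}\le\kappa+\Big\|\sum s_i(y_i-\mu_i)z_i\Big\|_{V_j^{-1}}+2\Big(\sum_{i:s_i=-1}\mu_i^2\Big)^{1/2}.$$
By Lemma D.1(a) and a union bound, with probability at least $1-\delta$, the middle term is $O(\sqrt{d\log(T/\delta)})$ at all times and levels.

We now use induction on time. If a valid level has always contained $\theta^*$, its queried gaps are at most $3\rho_j$. The last term is then at most $6L\rho_j\sqrt C\le6\sqrt d$. For large $c_1$, the level therefore continues to contain $\theta^*$. Hence every valid level always contains $\theta^*$, and $j_0\le j^*$ in every round.

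**Summation.** At the assigned level, $v_t=2\beta\|z_t\|_{V_j^{-1}}\le1$. Lemma D.1(b), summed over the levels, gives $\sum_tv_t^2\le\Gamma$ with $\Gamma=\tilde O(d^2/\kappa^2)$.

If $u_{j^*}\le\rho_{j^*}$, then $u_{j^*}\le v_t$, and (17) gives $r_t\le6v_t$. In every other round, $v_t\ge\rho_{j^*}$. When $j^*=0$, such a round has $r_t\le2\le2v_t$. When $j^*\ge1$, level $j^*-1$ is not valid, so there are at most $\Gamma/\rho_{j^*}^2\le4\Gamma L^2C/d$ such rounds. By the Cauchy–Schwarz inequality,
$$\mathrm{Regret}(T)\le6\sqrt{\Gamma T}+8\Gamma L^2C/d.\qquad∎$$

## D Auxiliary Lemma

**Lemma D.1** (Abbasi-Yadkori et al., 2011). Let $z_t\in\mathbb R^d$ be predictable with $\|z_t\|_2\le2$, and let $V_t=I+\sum_{i\le t}z_iz_i^\top$.

(a) If the variables $\varepsilon_t$ are adapted and conditionally $1$-sub-Gaussian with mean zero, then with probability at least $1-\delta$, for all $t$,
$$\Big\|\sum_{i\le t}\varepsilon_iz_i\Big\|_{V_t^{-1}}^2\le d\log(1+4t)+2\log(1/\delta).$$

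(b) Deterministically, $\sum_{t\le T}\min\{1,\|z_t\|_{V_{t-1}^{-1}}^2\}\le2d\log(1+4T)$.
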